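\documentclass[leqno,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RPP}{\mathbb{R}_{++}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Divided differences and the central path:\\
a strongly polynomial algorithm for piecewise linear-quadratic
road design of any fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fix an integer $m\geq1$. We consider choosing heights at arbitrarily
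spaced stations so as to minimize a sum of convex piecewise
linear-quadratic costs, each depending on one height or on one divided
difference of order $m$ or $m+1$. We solve this problem exactly in
strongly polynomial time, with an exponent that grows linearly in $m$.
This covers weighted trend filtering and shape-constrained regression
of every fixed order. For $m=1$ it gives the projector onto the
feasible set of the road design model of Bauschke, Koch and Phan, and
it leads to exact solutions of their two polyhedral earthwork problems.
Their stadium norm cost is not covered. The proof rests on an
approximate product formula for determinants of discrete splines and on
a path-following method for monotone linear complementarity problems
that jumps across scales.
\end{abstract}

\section{Introduction}

\subsection{The road design problem}

Let $X=\RR^n$, and let $t_1<\cdots<t_n$ be \emph{stations}. A vector
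$x\in X$ lists the heights of a road at the stations. Its divided
differences are $x^{(0)}=x$ and
\begin{equation}\label{e:dd}
x^{(r)}_i=\frac{x^{(r-1)}_{i+1}-x^{(r-1)}_i}{h^{(r)}_i},
\quad\text{where}\quad h^{(r)}_i=t_{i+r}-t_i
\quad\text{and}\quad 1\leq i\leq n-r.
\end{equation}
In the model of Bauschke, Koch and Phan \cite{BKP}, which builds on
\cite{BK}, the feasible set $C$ is described by
\begin{itemize}
\item prescribed values for some of the heights $x_i$;
\item finite lower and upper bounds on every slope $x^{(1)}_i$;
\item lower and upper bounds on every change of slope
$h^{(2)}_ix^{(2)}_i$.
\end{itemize}
Given a ground profile $w\in X$ and weights $\alpha,\beta\geq0$, they
study the problem
\begin{equation}\label{e:road}
\text{minimize}\quad \alpha A(x)+\beta|S(x)|
\quad\text{subject to}\quad x\in C.
\end{equation}
Here $S$ is the signed area between road and ground, an affine function
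of $x$, and
\[
A(x)=\sum_{i=1}^{n-1}\tfrac12h^{(1)}_i\,
\|(x_i-w_i,x_{i+1}-w_{i+1})\|_\circ.
\]
The planar norm $\|(a,b)\|_\circ$ is either their \emph{stadium norm},
which gives the exact area, or one of two polyhedral upper estimates:
the $\ell^1$ norm $|a|+|b|$ and the \emph{hexagonal norm}
$\max\{|a|,|b|,|a+b|\}$.

They split $C$ into six sets with explicit projectors and apply the
Douglas--Rachford algorithm, which reaches a solution in the limit. We
ask whether such problems can be solved \emph{exactly}, with a number
of operations that is independent of the terrain, the bounds, and the
spacing of the stations. We ask this for differences of any order.

Call $f\colon\RR\to\left]-\infty,+\infty\right]$ a \emph{cost} if it is
proper and convex, and its domain is a finite union of closed intervals
(\emph{pieces}) on each of which $f$ is a polynomial of degree at most
two. A cost is given by its endpoints and coefficients. Indicator
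functions of closed intervals are costs. Let $m\geq1$ and $n\geq m+2$,
and write
\[
D\colon X\to\RR^E\colon x\mapsto\big(x,x^{(m)},x^{(m+1)}\big),
\qquad L=D(X),
\]
where $E$ indexes all entries of these three vectors. Our problem is
\begin{equation}\label{e:P}
\boxed{\ \text{minimize}\quad\sum_{e\in E}f_e\big((Dx)_e\big)
\quad\text{over}\quad x\in X,\ }
\end{equation}
where every $f_e$ is a cost. Let $N$ be the total number of pieces.

\subsection{Objective and outline of this paper}

An algorithm is \emph{strongly polynomial} if it performs a number of
additions, subtractions, multiplications, divisions and comparisons
that is polynomial in the number of input entries, and if on rational
input all intermediate numbers have polynomial encoding length
\cite{GLS}. We shall prove the following.

\begin{theorem}[main result]\label{t:main}
There is a deterministic algorithm that, for arbitrary stations and
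costs, decides whether \eqref{e:P} has a solution and finds one if it
does, using $N^{O(m)}$ arithmetic operations and comparisons. For every
fixed $m$, it is strongly polynomial.
\end{theorem}

The table lists some special cases. The weights $v_i\geq0$ are
arbitrary, and the squares may be replaced by absolute, quantile or
Huber losses.

\begin{center}
\begin{tabular}{l|l}
Problem & Formulation\\[1mm]
\hline
projection onto $C$ & $\min\|x-w\|^2$ subject to $x\in C$\\[1mm]
trend filtering \cite{KKBG,Tib} &
$\min\sum v_i(x_i-w_i)^2+\sum|x^{(m)}_{i+1}-x^{(m)}_i|$\\[1mm]
$(m+1)$-convex regression &
$\min\sum v_i(x_i-w_i)^2$ subject to $x^{(m+1)}\geq0$
\end{tabular}
\end{center}

The last problem goes back to Hildreth \cite{Hil} when $m=1$.
Corollary~\ref{c:road} adds problem \eqref{e:road} for both polyhedral
norms, including the balance term $\beta|S|$.

Problem \eqref{e:P} is a convex quadratic program, so it is solvable in
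time polynomial in the encoding length \cite{KTK}. We know of no
published strongly polynomial algorithm for it on arbitrary stations.
The operation counts of Tardos \cite{Tar} for linear programs, and of
Granot and Skorin-Kapov \cite{GS} for quadratic programs, depend on the
entries of the matrices. Those of \cite{VY,DHNV} depend on a condition
measure that is unbounded here even after rescaling, because it
reflects the cross-ratios of the stations. The general worst-case
bounds for lasso-type path algorithms are exponential \cite{MY,HBL}.

Strongly polynomial algorithms are known for flows with separable
convex quadratic costs \cite{Veg} and for linear programs with two
variables per inequality \cite{DKNOV}; see \cite{GaS} for tridiagonal
complementarity problems. A difference of order $m+1$ involves
$m+2\geq3$ variables. For $m=1$, fast algorithms for feasibility and
for approximate fitting in the maximum norm are given in \cite{DGRW}.

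The work closest in method is that of Allamigeon, Dadush, Loho, Natura
and V\'egh \cite{ADLNV}. They solve a linear program in a number of
steps governed by how many straight pieces are needed to approximate
its central path, even within an exponential factor. Dadush, Koh,
Natura, Olver and V\'egh \cite{DKNOV} bound this number for generalized
flows by studying circuits. We follow their strategy and supply two
further ingredients. First, the elementary vectors of $L$ behave, up to
a factor independent of the stations, like flows along paths in a graph
of size $n^{O(m)}$. Second, we give an algorithm that also handles
quadratic costs, for which coordinates of the central path may scale
like $\sqrt\mu$. Bandedness alone would not suffice for this approach:
the programs with exponentially complicated central paths in
\cite{ABGJ} are banded.

Section~\ref{s:det} describes the elementary vectors, and
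Section~\ref{s:path} deduces the shape of the central path. The
algorithm is in Section~\ref{s:alg}. Section~\ref{s:sol} proves
Theorem~\ref{t:main} and returns to \eqref{e:road}.

\subsection{Notation}

We write $\RPP$ for the positive reals, $\|\cdot\|$ for the Euclidean
norm, and $\one_I$ for the characteristic vector of a set $I$.
Products, quotients and scalar functions of vectors are taken
entrywise. We write $a\approx_\Gamma b$ if $a=b$ or
$a/b\in[1/\Gamma,\Gamma]$. For vectors and functions this is meant
entrywise and pointwise. All constants in $O(\cdot)$ are absolute.

A nonzero vector of $L$ is \emph{elementary} if its support is minimal.
We use Rockafellar's \emph{conformal decomposition} \cite{Roc}: every
$z\in L$ is a sum of at most $|E|$ elementary vectors $g$, each
satisfying $g_ez_e>0$ whenever $g_e\neq0$. We also use that Gaussian
elimination is strongly polynomial \cite{GLS}.

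\section{Determinants of discrete splines}\label{s:det}

\subsection{Interlacing patterns}

Let $d\geq m$. A sequence of \emph{blocks} $I=(I_1,\ldots,I_{d-m})$
consists of nonempty integer intervals
$I_j=\{a_j,\ldots,b_j\}\subseteq\{1,\ldots,n-m\}$ with $b_j<a_{j+1}$.
It defines the space of discrete splines
\[
X(I)=\Big\{x\in X~\Big|~x^{(m)}=\sum_j\xi_j\one_{I_j}
\text{ for some }\xi\in\RR^{d-m}\Big\}.
\]
We use $(x^{(0)}_1,\ldots,x^{(m-1)}_1,\xi_1,\ldots,\xi_{d-m})$ as
coordinates on $X(I)$. For \emph{sites} $1\leq s_1<\cdots<s_d\leq n$,
let $\Delta(s,I)$ be the determinant of the functionals
$x\mapsto x_{s_j}$ in these coordinates.

A \emph{pattern} is an integer array $(i^r_j)$, where $0\leq r\leq m$
and $1\leq j\leq d-r$, such that
\begin{equation}\label{e:pat}
i^0_j=s_j,\qquad i^{r-1}_j\leq i^r_j<i^{r-1}_{j+1}\quad(r\geq1),
\qquad i^m_j\in I_j.
\end{equation}
The following expansion is of a kind familiar from total positivity
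\cite{Kar}. For the related connection between splines and
Gelfand--Tsetlin patterns, see \cite{Ols}.

\begin{lemma}[pattern expansion]\label{l:pat}
We have
$\displaystyle\Delta(s,I)=\sum_{\text{\rm patterns}}\
\prod_{r=1}^m\prod_{j=1}^{d-r}h^{(r)}_{i^r_j}$.
\end{lemma}

\begin{proof}
The first column of the matrix consists of ones. Take differences of
consecutive rows and expand along that column. By \eqref{e:dd}, the
remaining rows are the functionals
\[
x_{s_{j+1}}-x_{s_j}=\sum_{s_j\leq i<s_{j+1}}h^{(1)}_ix^{(1)}_i.
\]
Expand by multilinearity and repeat with $x^{(1)}$ in place of $x$.
After $m$ steps we are left with the determinants of the functionals
$x^{(m)}_{i^m_j}$ in the coordinates $\xi$. The indices $i^m_j$
increase with $j$. Hence such a determinant is $1$ if $i^m_j\in I_j$
for all $j$, and it is $0$ otherwise.
\end{proof}

\subsection{A product formula}

Extend sequences of sites and blocks to all integer indices by
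\emph{blanks}. A term referring to a blank block is omitted from any
inequality, minimum or maximum. Consider the Schoenberg--Whitney type
condition
\begin{equation}\label{e:SW}
a_{j-m}+m\leq s_j\leq b_j,
\end{equation}
and, for $0\leq r\leq m$ and $1\leq j\leq d-r$, set
\[
l^r_j=\max\{s_j,\ a_{j-m+r}+m-r\},\qquad
u^r_j=\min\{s_{j+r}-r,\ b_j\}.
\]
Put $\Pi_j=1$ if $s_j$ is blank, $\Pi_j=0$ if \eqref{e:SW} fails for
$j$, and otherwise
\[
\Pi_j=\prod_{\substack{1\leq r\leq m\\ s_{j+r}\text{ not blank}}}
\max\big\{0,\ t_{u^r_j+r}-t_{l^r_j}\big\}.
\]
Note that $\Pi_j$ is a fixed function of a few neighbouring entries:
\begin{equation}\label{e:local}
\Pi_j=\Pi(s_j,\ldots,s_{j+m};I_{j-m},\ldots,I_j).
\end{equation}

\begin{theorem}[product formula]\label{t:prod}
For all stations, sites and blocks,
\[
\Delta(s,I)\approx_{n^{mn}}\Pi_1\Pi_2\cdots\Pi_d.
\]
\end{theorem}

\begin{proof}
Chaining the inequalities \eqref{e:pat} from level $r$ to the levels
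$0$ and $m$ shows that every pattern satisfies
$l^r_j\leq i^r_j\leq u^r_j$. For $r=0$ this is \eqref{e:SW}. So both
sides vanish if \eqref{e:SW} fails for some $j$.

Assume that \eqref{e:SW} holds for all $j$. Since $(s_j)$, $(a_j)$ and
$(b_j)$ are strictly increasing, the arrays $l$ and $u$ are themselves
patterns. In particular, $l\leq u$. There are at most $n^{mn}$
patterns, and each contributes at most $\prod_j\Pi_j$ in
Lemma~\ref{l:pat}. This proves the upper bound.

For the lower bound we construct one heavy pattern. For $r\geq1$, let
$g^r_j$ be the leftmost index $g$ that maximizes $t_{g+1}-t_g$ subject
to $l^r_j\leq g\leq u^r_j+r-1$. A leftmost maximizer cannot move left
when both ends of the interval move weakly right. As $l$ and $u$ are
patterns, this gives
\begin{equation}\label{e:g}
g^{r-1}_j\leq g^r_j\leq g^{r-1}_{j+1}\qquad(r\geq2).
\end{equation}
Let $c(g)$ be the number of sites that are at most $g$, and set
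\[
\hat\imath^{\,r}_j=g^r_j-c(g^r_j)+j.
\]
The function $g\mapsto g-c(g)$ is nondecreasing on the integers. By
\eqref{e:g}, the array $\hat\imath$ therefore satisfies the interlacing
inequalities in \eqref{e:pat} for $r\geq2$. Moreover,
$s_j\leq g^r_j<s_{j+r}$ gives $j\leq c(g^r_j)\leq j+r-1$, and so
\begin{equation}\label{e:cover}
g^r_j-r+1\leq\hat\imath^{\,r}_j\leq g^r_j.
\end{equation}

Let $i^r_j$ be the projection of $\hat\imath^{\,r}_j$ onto
$[l^r_j,u^r_j]$, and put $i^0=s$. Entrywise maxima and minima preserve
interlacing. The conditions involving $s$ and $I$ follow from
$l\leq i\leq u$. Thus $i$ is a pattern. It still satisfies
\eqref{e:cover}, because $l^r_j\leq g^r_j$ and
$u^r_j\geq g^r_j-r+1$. Consequently,
\[
h^{(r)}_{i^r_j}\geq t_{g^r_j+1}-t_{g^r_j}
\geq\tfrac1n\big(t_{u^r_j+r}-t_{l^r_j}\big).
\]
Multiply these at most $mn$ inequalities and use Lemma~\ref{l:pat}.
\end{proof}

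\subsection{Elementary vectors as paths}

A \emph{layout} consists of a sign $\sigma\in\{-1,1\}$, sites
$\zeta_1<\cdots<\zeta_{d-1}$, and blocks $I_1,\ldots,I_{d-m}$, for some
$d\in\{m,\ldots,n\}$. Its \emph{windows} are
\[
\omega_\nu=\big(\sigma,d,\nu,(\zeta_j,I_j)_{|j-\nu|\leq2m}\big),
\qquad 1\leq\nu\leq d.
\]
There are $n^{O(m)}$ possible windows. Draw an arc from one window to
another if they are consecutive in some layout. The conditions defining
a layout relate only consecutive entries. Therefore the layouts
correspond exactly to the directed paths from a window with $\nu=1$ to
a window with $\nu=d$.

\begin{proposition}[elementary vectors]\label{p:elem}
One can assign to every window $\omega$ numbers
$\lambda(\omega),\rho(\omega)\geq0$ and a vector $T(\omega)\in\RR^E$,
and to every layout a vector $z\in L$, so that the following hold.
\begin{enumerate}
\item[\rm(i)] Every elementary vector is a positive multiple of one of
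the vectors $z$.
\item[\rm(ii)] We have $z\approx_{n^{mn}}T_1+\cdots+T_d$, where
\[
T_\nu=\lambda(\omega_1)\cdots\lambda(\omega_{\nu-1})\,T(\omega_\nu)\,
\rho(\omega_{\nu+1})\cdots\rho(\omega_d).
\]
In each coordinate, at most two of the $T_\nu$ are nonzero, and they
have the same sign.
\item[\rm(iii)] The ratio of two nonzero entries of an elementary
vector has absolute value at most $\kappa:=(2nH)^{4mn}$, where
$H=\max\{1,\,t_n-t_1,\,\max_i1/h^{(1)}_i\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a layout, define $x\in X(I)$ as follows. For every linear
functional $\ell$ on $X(I)$, the value $\ell(x)$ is $\sigma$ times the
determinant whose rows are $\ell$ and the evaluations at
$\zeta_1,\ldots,\zeta_{d-1}$. Put $z=Dx$. Then $x$ vanishes on $\zeta$.
If $i\notin\zeta$ has exactly $\nu-1$ sites to its left, then
\begin{equation}\label{e:cof1}
x_i=\sigma(-1)^{\nu-1}\Delta(\zeta\cup\{i\},I).
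\end{equation}
Furthermore,
\begin{equation}\label{e:cof2}
\xi_\nu=\sigma(-1)^{m+\nu-1}\Delta(\zeta,I\smallsetminus I_\nu)
\qquad(1\leq\nu\leq d-m).
\end{equation}

(i): Let $Dx'$ be elementary. Take as blocks the maximal intervals on
which the differences of order $m$ of $x'$ are constant and nonzero.
Then $x'\in X(I)$. Every difference of order $m$ or $m+1$ that vanishes
for $x'$ vanishes on all of $X(I)$. By minimality of the support, the
members of $X(I)$ that vanish at all zeros of $x'$ form the line
$\RR x'$. Choose $d-1$ of these zeros whose evaluations are
independent. The resulting $x$ is nonzero and lies on this line, and we
may choose $\sigma$ as required.

(ii): Write $z=z^1+\cdots+z^d$ as follows. The vector $z^\nu$ contains
the heights in \eqref{e:cof1}, and the contribution of
$\xi_\nu\one_{I_\nu}$ to the differences of orders $m$ and $m+1$. Two
summands meet only in a difference of order $m+1$ between adjacent
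blocks. Their contributions are positive multiples of $-\xi_\nu$ and
$\xi_{\nu+1}$. These cannot have opposite signs, by \eqref{e:cof2} and
$\Delta\geq0$.

Let $T_\nu$ be obtained from $z^\nu$ by replacing every determinant by
its product from Theorem~\ref{t:prod}. With the function in
\eqref{e:local}, put
\[
\Pi^-_j=\Pi(\zeta_j,\ldots,\zeta_{j+m};I_{j-m},\ldots,I_j),\qquad
\Pi^+_j=\Pi(\zeta_{j-1},\ldots,\zeta_{j+m-1};I_{j-m},\ldots,I_j).
\]
For \eqref{e:cof1}, the $j$th factor is $\Pi^-_j$ if $j<\nu-m$, and it
is $\Pi^+_j$ if $j>\nu$. For \eqref{e:cof2}, it is $\Pi^-_j$ if
$j<\nu$, and it is $\Pi^+_{j+1}$ if $j\geq\nu+m$. In both cases the
product equals
\[
\prod_{j<\nu-m}\Pi^-_j\ \prod_{j>\nu+m}\Pi^+_j
\]
times factors that are determined by $\omega_\nu$ and, in the first
case, by $i$. The signs and the coordinates involved are also
determined by $\omega_\nu$. Collect these data in $T(\omega_\nu)$, and
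set $\lambda(\omega_\nu)=\Pi^-_{\nu-m}$ and
$\rho(\omega_\nu)=\Pi^+_{\nu+m}$. Both numbers depend only on
$\omega_\nu$. Since $\Pi^-_j=1$ for $j\leq0$ and $\Pi^+_j=1$ for $j>d$,
the formula follows.

(iii): By Lemma~\ref{l:pat}, a nonzero determinant lies in
$[H^{-mn},(nH)^{mn}]$. As there is no cancellation, the nonzero entries
of $z$ have absolute values between $H^{-mn-1}$ and $2n^{mn}H^{mn+1}$.
\end{proof}

\section{The shape of the central path}\label{s:path}

\subsection{Piecewise monomial functions}

By a \emph{monomial} we mean a function $\mu\mapsto c\mu^a$ on $\RPP$
with $c\in[0,+\infty]$ and $a\in\{0,\frac12,1\}$. A family of functions
is \emph{$K$-piecewise monomial} if $\RPP$ can be divided into at most
$K$ intervals on each of which every member is a monomial.

Two distinct monomials cross at most once. So if a family of $J$
functions is $K$-piecewise monomial, then the family of all
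expressions formed from them by maxima and minima is
$O(KJ^2)$-piecewise monomial. The next lemma also allows scalar factors
at every stage.

\begin{lemma}[bottleneck recursions]\label{l:rec}
Let $V_0=+\infty$. Suppose that each of $V_1,\ldots,V_J$ has one of the
forms
\[
cV\quad(c\in\RPP),\qquad \max\{V,V'\},\qquad \min\{V,g\},
\]
where $V$ and $V'$ are earlier members of the list and $g$ is a
monomial. Then the list is $O(J^3)$-piecewise monomial.
\end{lemma}

\begin{proof}
By induction, every $V_i(\mu)$ is nondecreasing and every
$V_i(\mu)/\mu$ is nonincreasing. Thus a minimum with a monomial of
exponent $0$ or $1$ switches between its arguments at most once. We
obtain at most $J+1$ intervals on which none of these minima switches.

On such an interval, every $V_i(\mu)/\sqrt\mu$ is quasiconvex. Indeed,
power functions are monotone, and quasiconvexity is preserved by
positive multiples, by maxima, and by minima with constants. Hence a
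minimum with a monomial of exponent $\frac12$ switches at most twice
there. We obtain $O(J^2)$ intervals on which no minimum switches.

On each of these, every $V_i$ is a maximum of monomials. There are only
three exponents, so $V_i$ has at most two breakpoints there.
\end{proof}

\subsection{The central path of a box problem}

Let $\cP$ be the disjoint union of nonempty finite sets $\cP_e$,
$e\in E$. For $y\in\RR^{\cP}$ put $(\Sigma y)_e=\sum_{i\in\cP_e}y_i$.
In Section~\ref{s:sol} we shall reduce \eqref{e:P} to
\begin{equation}\label{e:box}
\begin{aligned}
&\text{minimize}\quad
G(y)=\sum_{i\in\cP}\big(c_iy_i+\tfrac12\theta_iy_i^2\big)\\
&\text{subject to}\quad \bar z+\Sigma y\in L,\qquad 0\leq y\leq U,
\end{aligned}
\end{equation}
where $\theta\geq0$, $U\in\RPP^{\cP}$, and some feasible point
satisfies $0<y<U$. Set $k=2|\cP|$, and let $p[y]=(y,U-y)\in\RR^k$ be
the vector of slacks. For $\mu>0$, let $y(\mu)$ be the feasible
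minimizer of $G(y)-\mu\sum_j\log p_j[y]$. The \emph{central path} is
$p(\mu)=p[y(\mu)]$.

\begin{theorem}[few changes of scale]\label{t:tame}
There are $K=k^{O(m)}$, $\Gamma=k^{O(mk)}$, and a $K$-piecewise
monomial family $(\bar p_j)$ such that
$p_j(\mu)\approx_\Gamma\bar p_j(\mu)$ for all $j$ and all $\mu>0$.
\end{theorem}

\begin{proof}
In this proof, $\approx$ allows a factor $k^{O(mk)}$. In particular, a
sum of at most $k$ nonnegative terms may be replaced by their maximum.
Let $y^*$ solve \eqref{e:box}.

\emph{Step 1: sublevel sets.}
Let $Y(\mu)$ be the set of feasible $y$ with $G(y)\leq G(y^*)+\mu$. For
every feasible $y$, the optimality of $y(\mu)$ and convexity give
\begin{equation}\label{e:cp}
\mu\sum_{j}\Big(\frac{p_j[y]}{p_j(\mu)}-1\Big)
=\scal{\nabla G(y(\mu))}{y-y(\mu)}\leq G(y)-G(y(\mu)).
\end{equation}
Hence $p[y]\leq(k+1)p(\mu)$ for $y\in Y(\mu)$. Taking $y=y^*$ in
\eqref{e:cp} gives $G(y(\mu))\leq G(y^*)+k\mu$. So the point
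$y^*+(y(\mu)-y^*)/k$ lies in $Y(\mu)$, and its slacks are at least
$p(\mu)/k$. Therefore
\[
p_j(\mu)\approx\max_{y\in Y(\mu)}p_j[y].
\]

\emph{Step 2: capacities.}
By the optimality conditions at $y^*$, there is $v\in L^\perp$ such
that $\bar c=\nabla G(y^*)-\Sigma^{\top}v$ satisfies
$\bar c_ih_i\geq0$ whenever $0\leq y^*_i+h_i\leq U_i$. If $y^*+h$ is
feasible, then
\[
G(y^*+h)-G(y^*)=\sum_i\big(\bar c_ih_i+\tfrac12\theta_ih_i^2\big).
\]
Reading $1/0$ as $+\infty$, define
\[
\gamma^+_i(\mu)=\min\Big\{U_i-y^*_i,\frac{\mu}{|\bar c_i|},
\sqrt{\frac\mu{\theta_i}}\Big\},\qquad
\gamma^-_i(\mu)=\min\Big\{y^*_i,\frac{\mu}{|\bar c_i|},
\sqrt{\frac\mu{\theta_i}}\Big\}.
\]
Let $B(\mu)$ be the set of $h$ with $\Sigma h\in L$ and
$-\gamma^-\leq h\leq\gamma^+$. Then
\[
k^{-1}B(\mu)\subseteq Y(\mu)-y^*\subseteq 2B(\mu).
\]
By Step~1, $y_i(\mu)\approx y^*_i+\max_{h\in B(\mu)}h_i$. For
$i\in\cP_e$ we have
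\begin{equation}\label{e:hi}
\max_{h\in B(\mu)}h_i=\min\Big\{\gamma^+_i,\
\Phi_e+\sum_{i'\in\cP_e\smallsetminus\{i\}}\gamma^-_{i'}\Big\},
\end{equation}
where
\[
\Phi_e(\mu)=\max\big\{z_e~\big|~z\in L,\
-\Sigma\gamma^-\leq z\leq\Sigma\gamma^+\big\}.
\]
The slack $U_i-y_i(\mu)$ is treated in the same way, with $\gamma^+$
and $\gamma^-$ interchanged. It thus suffices to approximate each
$\Phi_e$ by a $k^{O(m)}$-piecewise monomial function.

\emph{Step 3: paths.}
For $z\in\RR^E$, put
\[
\capa(z)=\min_{e'\colon z_{e'}\neq0}\ \max_{i\in\cP_{e'}}
\frac{\gamma_i^{\sgn z_{e'}}}{|z_{e'}|},\qquad \capa(0)=+\infty.
\]
This is a function of $\mu$. By conformal decomposition and
Proposition~\ref{p:elem}(i), we have $\Phi_e\approx\max z_e\capa(z)$.
Here $z$ ranges over the layout vectors with $z_e>0$, and an empty
maximum is $0$. Proposition~\ref{p:elem}(ii) now yields
\begin{equation}\label{e:Phi}
\Phi_e\approx\max_{\text{layouts}}\ \max_{\nu\colon(T_\nu)_e>0}\
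(T_\nu)_e\,\min_{1\leq\nu'\leq d}\capa(T_{\nu'}).
\end{equation}

Fix a term in \eqref{e:Phi}. Since $(T_\nu)_e>0$, we have
$\lambda(\omega_j)>0$ for $j<\nu$ and $\rho(\omega_j)>0$ for $j>\nu$.
Dividing every $T_{\nu'}$ by the product of these numbers does not
change the term. After this division,
\begin{equation}\label{e:norm}
T_{\nu'}=T(\omega_{\nu'})\prod_{j=\nu}^{\nu'-1}
\frac{\lambda(\omega_j)}{\rho(\omega_{j+1})}\quad(\nu'\geq\nu),\qquad
T_{\nu'}=T(\omega_{\nu'})\prod_{j=\nu'}^{\nu-1}
\frac{\rho(\omega_{j+1})}{\lambda(\omega_j)}\quad(\nu'\leq\nu).
\end{equation}
So, once $\omega=\omega_\nu$ is fixed, the two halves of the path can
be optimized separately.

Call a path from $\omega$ to a last window \emph{admissible} if
$\rho>0$ on all its windows after $\omega$. If there is such a path,
let $V^{\to}(\omega)$ be the maximum over these paths of
$\min_{\nu'\geq\nu}\capa(T_{\nu'})$, with $T_{\nu'}$ as in
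\eqref{e:norm}. If $\omega$ is a last window or $\lambda(\omega)=0$,
then $V^{\to}(\omega)=\capa(T(\omega))$. Otherwise,
\begin{equation}\label{e:dp}
V^{\to}(\omega)=\min\Big\{\capa(T(\omega)),\
\max_{\omega'}\frac{\rho(\omega')}{\lambda(\omega)}V^{\to}(\omega')
\Big\},
\end{equation}
where $\omega'$ ranges over the second windows of admissible paths.
Define $V^{\leftarrow}$ symmetrically. The right side of \eqref{e:Phi}
equals
\begin{equation}\label{e:join}
\max_\omega\ T(\omega)_e\,
\min\{V^{\leftarrow}(\omega),V^{\to}(\omega)\},
\end{equation}
taken over the windows with $T(\omega)_e>0$ for which both functions
are defined.

For any functions $V$ and $g_i$, we have
$\min\{V,\max_ig_i\}=\max_i\min\{V,g_i\}$. Each $\gamma_i^\pm$ is a
minimum of three monomials. Therefore $\min\{\capa(T(\omega)),V\}$
arises from $V$ by $O(k)$ operations of the kinds allowed in
Lemma~\ref{l:rec}. By \eqref{e:dp}, all the functions $V^{\to}$ and
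$V^{\leftarrow}$ occur in one such list of length $k^{O(m)}$. They are
thus $k^{O(m)}$-piecewise monomial, and so is \eqref{e:join}.
\end{proof}

The graph of windows is used only in this analysis. The algorithm never
constructs it.

\section{Path following with jumps}\label{s:alg}

This section is independent of the previous two. Let
\[
\cA=\{(p,q)\in\RR^k\times\RR^k\mid Pp+Qq=r\},
\qquad P,Q\in\RR^{k\times k},
\]
be an affine space of dimension $k$. We assume that it is
\emph{monotone}, that is, $\scal{p-p'}{q-q'}\geq0$ for any two of its
points. A \emph{solution} is a nonnegative point of $\cA$ with $pq=0$.

We also assume that for every $\mu>0$ there is a positive point
$(p(\mu),q(\mu))\in\cA$ with $p(\mu)q(\mu)=\mu\one$. By monotonicity
this point is unique, and $P\diag(p)-Q\diag(q)$ is invertible for all
positive $p$ and $q$. The implicit function theorem shows that the path
is smooth. The derivative $a$ of $\log p$ with respect to $\log\mu$
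satisfies $\scal{a}{\one-a}\geq0$, so $\|a\|\leq\sqrt k$. Hence
\begin{equation}\label{e:lip}
\|\log p(\mu)-\log p(\mu')\|\leq\sqrt k\,|\log(\mu/\mu')|.
\end{equation}

\subsection{Estimates}

An \emph{estimate} is a pair $(\mu,\pi)\in\RPP\times\RPP^k$. Its
\emph{error} is $\|u\|$, where $u=\log(p(\mu)/\pi)$. Its \emph{Newton
vector} is the unique $d\in\RR^k$ such that
\[
\big(\pi(\one+d),\,(\mu/\pi)(\one-d)\big)\in\cA.
\]
This is the log-domain Newton direction; see Permenter \cite{Per}. The
algorithm stores only $\mu$ and the squares $\pi_j^2$. This is how it
avoids square roots.

\begin{lemma}[error of an estimate]\label{l:err}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If $\|u\|\leq1/10$, then $\|d-u\|\leq\|u\|^2$.
\item[\rm(ii)] If
$\big(\pi(\one+v),(\mu/\pi)(\one+v')\big)\in\cA$ and
$\|v\|+\|v'\|\leq1/20$, then $\|u\|\leq1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity gives $\scal{e^u-\one-d}{e^{-u}-\one+d}\geq0$.
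Equivalently,
\begin{equation}\label{e:sinh}
\|d-\sinh u\|\leq\|\cosh u-\one\|.
\end{equation}

(i): Use \eqref{e:sinh} and the inequality
$\cosh s-1+|\sinh s-s|\leq s^2$ for $|s|\leq1/10$.

(ii): Monotonicity also gives $\|2d-(v-v')\|\leq\|v+v'\|$, so
$\|d\|\leq1/20$. Put $s=\|u\|_\infty$. Since
$\cosh u_j-1\leq\tanh(s/2)\,|\sinh u_j|$, inequality \eqref{e:sinh}
implies
\[
\big(1-\tanh(s/2)\big)\|\sinh u\|\leq1/20.
\]
The left side is at least $(1-\tanh(s/2))\sinh s=1-e^{-s}$. Hence $s<1$
and $\tanh(s/2)<1/2$. It follows that
$\|u\|\leq\|\sinh u\|\leq1/10$.
\end{proof}

\subsection{Tableaux and the corrector}

A \emph{basis} is a set of indices such that, after exchanging $p_j$
and $q_j$ for these indices, $\cA$ is a graph $q=Mp+b$. When working
with a basis we make this exchange throughout, replacing $\pi_j$ by
$\mu/\pi_j$ for the same indices. This does not change the error.

Put $M_{i0}=b_i$ and $\pi_0=1$. The \emph{scaled tableau} has the
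entries
\[
\tM_{ij}=M_{ij}\pi_i\pi_j/\mu\qquad(1\leq i\leq k,\ 0\leq j\leq k).
\]
Their signs and squares can be computed from the stored data. If
$\pi=p(\mu)$, then every row sums to $1$. Write $\tM$ for the square
matrix without column $0$. It satisfies $\scal{v}{\tM v}\geq0$ for all
$v$. Hence its principal minors are nonnegative, and all singular
values of $\mathrm{Id}+\tM$ are at least $1$.

Expand $\det(P\diag(\pi)-Q\diag(\mu/\pi))$ column by column into $2^k$
terms. The nonzero terms correspond to the bases. We call their
absolute values the \emph{weights} of the bases. Dividing the expansion
by the term of one basis gives the expansion of $\det(\mathrm{Id}+\tM)$
into principal minors. So all nonzero terms have the same sign, and
\begin{equation}\label{e:weight}
\|\mathrm{Id}+\tM\|\leq\det(\mathrm{Id}+\tM)
=\frac{\text{total weight}}{\text{weight of the basis}}.
\end{equation}

A basis is \emph{good} if this ratio is at most $2^k$. To find one, go
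through the columns of $P\diag(\pi^2)-\mu Q$, and in each keep the
summand that gives the larger absolute determinant.

Fix the constants
\[
\Lambda=4k2^k,\qquad \varepsilon=\frac1{100k^2},\qquad
\tau=\frac{\varepsilon}{10k\Lambda}.
\]
Suppose that the error is at most $\eta\leq1/10$, and take a good
basis. Then
\begin{equation}\label{e:newton}
(\mathrm{Id}+\tM)(\one+d)=2\cdot\one-(\tM_{i0})_i.
\end{equation}
Since $\|d\|\leq1$, \eqref{e:weight} and \eqref{e:newton} show that all
scaled entries, including those in column $0$, have absolute value at
most $\Lambda$. We can approximate them by dyadic numbers through
bisection, comparing squares. As
$\|(\mathrm{Id}+\tM)^{-1}\|\leq1$, a precision of
$O(k+\log(1/\eta))$ bits suffices to obtain from \eqref{e:newton} a
dyadic vector $\hat d$ with $\|\hat d-d\|\leq\eta/100$.

Replace $\pi$ by $\pi(\one+\hat d)$. By Lemma~\ref{l:err}(i), the new
error is at most
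\[
\|u-d\|+\|d-\hat d\|+\|\hat d\|^2\leq\eta/2.
\]
The \emph{corrector} repeats this $O(k)$ times, reducing the error
bound from $1/10$ to $\tau$. It uses polynomially many operations in
$k$, and it multiplies the stored numbers by rationals whose encoding
length is polynomial in $k$.

\subsection{Jumps}

Suppose that the error is at most $\tau$, and take a good basis. Let
$\pi'$ satisfy $\|\log(\pi'/\pi)\|_\infty\leq\tau$. The scaled entries
for $(\mu,\pi')$ differ from those for $(\mu,p(\mu))$ by at most
$5\tau\Lambda$. Thus
\begin{equation}\label{e:rows}
\text{every row sum for $(\mu,\pi')$ is within $\varepsilon$ of $1$.}
\end{equation}

Form a graph on $\{0,\ldots,k\}$, with loops allowed, by joining $i$
and $j$ whenever $|\tM_{ij}|>\varepsilon$.

\begin{lemma}[odd cycles]\label{l:odd}
Every component of this graph that does not contain $0$ has an odd
cycle, possibly a loop.
\end{lemma}

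\begin{proof}
Otherwise, let $v$ be $1$ and $-1$ on the two sides of such a
component, and $0$ elsewhere. Let $i$ lie in the component. By
\eqref{e:rows}, the entries of row $i$ that belong to the opposite side
sum to at least $1-(k+2)\varepsilon$. Hence
$v_i(\tM v)_i\leq-1+(2k+2)\varepsilon<0$. Summing over $i$ contradicts
$\scal{v}{\tM v}\geq0$.
\end{proof}

It follows that the linear system
\begin{equation}\label{e:exp}
a_0=0,\qquad a_i+a_j=1\quad\text{for every edge $\{i,j\}$}
\end{equation}
has at most one solution. A solution takes the values $0$ and $1$ on
the component of $0$, and the value $\frac12$ elsewhere. If there is
none, we do not jump. Otherwise, we shall extrapolate $\pi_j$ with
exponent $a_j$.

We first replace $\pi$ by numbers whose size does not depend on the
previous iterations. Choose a spanning tree in every component. In each
component not containing $0$, add an edge that closes an odd cycle.
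Each chosen edge comes from an entry with $|\tM_{ij}|>\varepsilon$. Let
$\bar c$ be the unique positive solution of
\[
\bar c_0=1,\qquad |M_{ij}|\,\bar c_i\bar c_j=1
\quad\text{for these entries}.
\]
If $a_j\in\{0,1\}$, then $\bar c_j$ is a product of $O(k)$ numbers of
the form $|M_{ii'}|^{\pm1}$. If $a_j=\frac12$, the same is true of
$\bar c_j^{\,2}$.

The ratios $\varrho_j=\pi_j/(\bar c_j\mu^{a_j})$ satisfy $\varrho_0=1$,
and $\varrho_i\varrho_j\in[\varepsilon,\Lambda]$ on the chosen edges.
Therefore $|\log\varrho_j|=O(k^2)$. As $\varrho_j^2$ is known,
bisection yields dyadic numbers $\hat\varrho_j$ with $O(k^2)$ bits and
$|\log(\hat\varrho_j/\varrho_j)|\leq\tau$. Put
$c_j=\bar c_j\hat\varrho_j$ for $j\geq1$, put $c_0=1$, and let
\begin{equation}\label{e:mu+}
\mu^+=\max_{a_i+a_j<1}
\Big(\frac{|M_{ij}|c_ic_j}{2\varepsilon}\Big)^{1/(1-a_i-a_j)},
\end{equation}
where an empty maximum is $0$. The exponent in \eqref{e:mu+} is $1$
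when $a_i=a_j=0$, and it is $2$ otherwise. So no square root is needed.

\begin{lemma}[jumps are safe]\label{l:jump}
We have $\mu^+\leq\mu$. If $\mu^+>0$, then the estimate
$\big(\mu^+,(c_j(\mu^+)^{a_j})_j\big)$ has error at most $1/10$. If
$\mu^+=0$, then a solution is given by
\begin{equation}\label{e:out}
p_j=\begin{cases}c_j,&\text{if $a_j=0$;}\\0,&\text{otherwise,}
\end{cases}\qquad q=Mp+b.
\end{equation}
\end{lemma}

\begin{proof}
The scaled entries for the estimate $(\nu,(c_j\nu^{a_j})_j)$ are
\[
M_{ij}c_ic_j\nu^{a_i+a_j-1}.
\]
Those with nonzero exponent do not belong to edges. So at $\nu=\mu$
they have absolute value at most $2\varepsilon$, and $\mu^+\leq\mu$. By
\eqref{e:mu+}, this bound persists for all positive
$\nu\in[\mu^+,\mu]$. The signs of these entries do not change, and all
other entries are constant. By \eqref{e:rows}, all row sums stay within
$\varepsilon+2(k+1)\varepsilon\leq5k\varepsilon$ of $1$.

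If $\mu^+>0$, apply Lemma~\ref{l:err}(ii) with $v=0$ and with
$\one+v'$ the vector of row sums. This is possible because
$5k^{3/2}\varepsilon\leq1/20$.

If $\mu^+=0$, then $M_{ij}=0$ whenever $a_i+a_j<1$. Thus $q_i=0$ in
\eqref{e:out} when $a_i<1$. When $a_i=1$, we have $p_i=0$, and $c_iq_i$
is the limit of the $i$th row sum as $\nu\to0$. This limit is positive.
\end{proof}

\subsection{The algorithm}

Start from an estimate with error at most $1/10$, and repeat the
following iteration.
\begin{enumerate}
\item Apply the corrector and find a good basis.
\item If \eqref{e:exp} is solvable, compute $\mu^+$. If $\mu^+=0$,
return \eqref{e:out}. If $\mu^+>0$, pass to the estimate in
Lemma~\ref{l:jump} and apply the corrector.
\item Multiply $\mu$ by $1-1/(20k)$, keeping $\pi$.
\end{enumerate}
By \eqref{e:lip} and Lemma~\ref{l:jump}, the error is at most $1/10$
whenever the corrector is called.

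\begin{theorem}[number of iterations]\label{t:alg}
Suppose that $p(\cdot)\approx_\Gamma\bar p(\cdot)$, where $\bar p$ is
$K$-piecewise monomial. Then the algorithm returns a solution after
$O(Kk^3\log(2\Gamma))$ iterations. Each iteration uses $k^{O(1)}$
arithmetic operations and comparisons. On rational input, all encoding
lengths are polynomial in that of the input, including the initial
estimate, and in the number of iterations.
\end{theorem}

\begin{proof}
Let $\mu_0$ be the initial parameter. Evaluate the weights of the bases
at $(\mu,\bar p(\mu))$, and call these the \emph{ideal weights}. On
each of the $K$ intervals they are power functions with exponents in
$\{0,\frac12,\ldots,k\}$. Their maximum therefore has at most $2k+1$
pieces there. This divides $\left]0,\mu_0\right]$ into $O(Kk)$
intervals. Let $J$ be one of them, with endpoints $\mu_2\leq\mu_1$;
possibly $\mu_2=0$.

Put $\Theta=(2\Gamma)^{C_0k}$, where $C_0$ is a large absolute
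constant. The constants implied below do not depend on $C_0$. Consider
an iteration that starts with
\begin{equation}\label{e:deep}
\Theta\mu_2\leq\mu\leq\mu_1/\Theta.
\end{equation}
We claim that \eqref{e:exp} is solvable and that
$\mu^+\leq\Theta\mu_2$. We use the following observation twice. If a
nonnegative power function has a nonzero exponent in
$\frac12\mathbb Z$ and is at most $1$ on $J$, then it is at most
$\Theta^{-1/2}$ at $\mu$.

Consider the good basis found in Step~1. The ratio of its ideal weight
to the largest ideal weight is a power function that is at most $1$ on
$J$. At $\mu$ it is at least $(2\Gamma)^{-O(k)}$. By the observation,
it is constant. So at every point $(\nu,p(\nu))$ with $\nu\in J$, this
basis has at least a fraction $(2\Gamma)^{-O(k)}$ of the total weight.
By \eqref{e:weight}, and because the rows sum to $1$ there,
\begin{equation}\label{e:bdd}
|M_{ij}|\,p_i(\nu)p_j(\nu)/\nu\leq(2\Gamma)^{O(k)}
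\qquad(\nu\in J),
\end{equation}
also for $j=0$, where $p_0=1$.

Let $\bar a_j$ be the exponent of $\bar p_j$ on $J$ after the exchange
belonging to the basis, and put $\bar a_0=0$. The left side of
\eqref{e:bdd} is within a factor $\Gamma^2$ of a power function with
exponent $\bar a_i+\bar a_j-1$. If this exponent is nonzero, the
observation gives $|\tM_{ij}|\leq\varepsilon$ for the current estimate.
Hence $\bar a$ solves \eqref{e:exp}, and $a=\bar a$ by uniqueness.

It follows that $c_j\nu^{a_j}\approx_{2\Gamma^2}p_j(\nu)$ on $J$. For
$a_i+a_j<1$, we deduce from \eqref{e:bdd} that
\[
|M_{ij}|c_ic_j\nu^{a_i+a_j-1}\leq(2\Gamma)^{O(k)}(\mu_2/\nu)^{1/2}
\qquad(\nu\in J).
\]
If $\mu_2=0$, these entries vanish. Otherwise they are at most
$2\varepsilon$ at $\nu=\Theta\mu_2$. This proves the claim.

So at most one iteration starts in the range \eqref{e:deep}. By Step~3,
at most $O(k\log\Theta)$ iterations start in the rest of $J$. Summing
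over the intervals gives the stated count.

Directly after a jump, the stored numbers are products of $O(k)$
entries of an unscaled tableau, their inverses, and short rationals.
Their encoding length is polynomial in that of $(P,Q,r)$, whatever
happened before. Until the next jump, each iteration adds only
$k^{O(1)}$ bits. All other numbers are obtained from the stored ones by
Gaussian elimination, bisection, and the products displayed above.
\end{proof}

\section{Exact solution of the design problems}\label{s:sol}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We work with $z=Dx\in L$. The number $\kappa$ in
Proposition~\ref{p:elem}(iii) can be computed with $O(mn)$ operations.

\emph{Step 1: bounded domains.}
Write every piece as $\frac12\theta z^2+cz+\text{const}$. Let $B\geq1$
bound the absolute values of all finite endpoints and all coefficients
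$c$, as well as $1/\theta$ for all nonzero $\theta$. Put
$R=(|E|\kappa B)^2$. We claim that if a minimizer exists, then a
minimizer $z$ of least $\ell^1$ norm has $\|z\|_\infty\leq R$.

Suppose not. The conformal decomposition of $z$ contains a vector $g$
with $\|g\|_\infty>R/|E|$. On its support,
\[
|z_e|\geq|g_e|\geq\|g\|_\infty/\kappa>|E|\kappa B^2.
\]
So these $z_e$ lie in the interiors of unbounded pieces. The derivative
of the objective along $g$ is $\sum_e(\theta_ez_e+c_e)g_e$, and it must
vanish. If some $\theta_e$ on the support is positive, then its term
$\theta_ez_eg_e$ exceeds $|E|B\|g\|_\infty$, and the derivative is
positive. Hence all these $\theta_e$ vanish, and the objective is
locally constant along $g$. Subtracting a small multiple of $g$ reduces
$\|z\|_1$. This contradiction proves the claim.

We now solve the problem twice, with all domains intersected with
$[-R,R]$ and with $[-2R,2R]$. By the claim and convexity, \eqref{e:P}
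has a solution if and only if both problems are feasible and have the
same value. In that case a solution of the first one solves
\eqref{e:P}. An empty domain means infeasibility. We may thus assume
that all domains are nonempty compact subintervals of $[-2R,2R]$.

\emph{Step 2: an exact penalty.}
Suppose that the problem is feasible. Let $z\in L$, and let $\delta$ be
the sum of the distances of the $z_e$ from their domains. Let $z'$ be a
feasible point nearest to $z$ in the $\ell^1$ norm, and decompose
$z'-z$ conformally.

For each summand $g$, a small step from $z'$ in direction $-g$ must be
infeasible. So there is $e$ with $g_e\neq0$ such that $z'_e$ is an
endpoint of the domain and $z_e$ lies beyond it. For this $e$ we have
$\|g\|_\infty\leq\kappa|g_e|$. Summing over $g$ gives
\begin{equation}\label{e:hoff}
\|z'-z\|_\infty\leq\kappa\delta.
\end{equation}

Let $B'$ be a common Lipschitz constant of the costs on their domains.
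Extend each cost continuously by an affine piece of length $U_0$ on
either side. The slope is $-(|E|\kappa B'+1)$ on the left and
$|E|\kappa B'+1$ on the right. By \eqref{e:hoff}, if the original
problem is feasible, then the extended problem has the same minimizers.
Thus any minimizer of the extended problem either solves the original
problem or shows that it is infeasible.

\emph{Step 3: the box problem.}
Let $\cP_e$ be the set of pieces of positive length of the extended
cost $f_e$, and let $\bar z_e$ be the left endpoint of its domain. For
a piece $i$, let $U_i$ be its length, $c_i$ its initial slope, and
$\theta_i$ its second derivative. By convexity, filling the pieces from
left to right is optimal for each given value of $(\Sigma y)_e$. So the
extended problem is equivalent to \eqref{e:box}, with $k\leq6N$.

Let $\cA$ consist of all pairs $p=(y,U-y)$, $q=(q^-,q^+)$ such that
\[
\bar z+\Sigma y\in L,\qquad
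\nabla G(y)-q^-+q^+\in\Sigma^{\top}(L^\perp).
\]
Since $\Sigma$ is onto, $\cA$ has dimension
$(|\cP|-\dim L^\perp)+(|\cP|+\dim L^\perp)=k$. It is monotone, because
\[
\scal{p-p'}{q-q'}=\sum_i\theta_i(y_i-y'_i)^2.
\]
Its equations are found by Gaussian elimination. Its solutions are the
Karush--Kuhn--Tucker points of \eqref{e:box}.

\emph{Step 4: the initial estimate.}
Take $U_0=160kR$ and $\pi=(U/2,U/2)$. For $y=U/2$, the number
$\bar z_e+(\Sigma y)_e$ is the midpoint of the domain of $f_e$, and it
has absolute value at most $2R$. For each $e$, subtract this number
from the variable of one of the two added pieces. The resulting $y$
satisfies
\[
\bar z+\Sigma y=0,\qquad \|p[y]/\pi-\one\|\leq1/40.
\]
In particular, $y$ is strictly feasible. So the central path of
\eqref{e:box} exists, and it is the path $p(\cdot)$ of $\cA$. Put
\[
\mu_0=1+40\sum_iU_i|\nabla_iG(y)|,\qquad
q^\mp=2\mu_0/U\pm\tfrac12\nabla G(y).
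\]
Then $(p[y],q)\in\cA$ and $\|q\pi/\mu_0-\one\|\leq1/40$. By
Lemma~\ref{l:err}(ii), the estimate $(\mu_0,\pi)$ has error at most
$1/10$.

All these data have encoding length polynomial in that of the input.
Theorems~\ref{t:tame} and~\ref{t:alg} complete the proof.
\end{proof}

\subsection{The balance of cut and fill}

The term $\beta|S|$ in \eqref{e:road} involves all heights at once. We
handle it by Megiddo's parametric search \cite{Meg}. Our comparisons
are not linear in the parameter, so we need the following standard
facts \cite[Chapters~8 and~10]{BPR}. Univariate rational functions can
be reduced to lowest terms. The real roots of univariate polynomials
can be listed by their Thom encodings and compared, and the sign of
another polynomial at any of them can be determined. These tasks take a
number of arithmetic operations and comparisons that is polynomial in
the degrees, and encoding lengths remain polynomial.

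\begin{proposition}[one balance term]\label{p:bal}
Fix $m$, and suppose that the costs of the heights in \eqref{e:P} have
bounded domains. Let $S\colon X\to\RR$ be affine and let $\beta\geq0$.
Then the problem remains solvable in strongly polynomial time when
$\beta|S(x)|$ is added to the objective.
\end{proposition}

\begin{proof}
Let $F$ be the objective of \eqref{e:P}. By Theorem~\ref{t:main}, we
may assume that the problem is feasible. It suffices to find
$\vartheta\in[-\beta,\beta]$ and a minimizer $x$ of $F+\vartheta S$
with $\vartheta S(x)=\beta|S(x)|$.

Minimizing $F+\vartheta S$ is an instance of \eqref{e:P}. In the
preceding proof, choose the truncation, the penalty and $\mu_0$ large
enough to work for all $|\vartheta|\leq\beta$. Then $P$, $Q$ and the
initial estimate do not depend on $\vartheta$, while $r$ is affine in
$\vartheta$.

Fix the outcomes of all comparisons in a run of the algorithm. The
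dyadic numbers found by bisection are then constants. Only column $0$
of an unscaled tableau depends on $\vartheta$, and it is affine. The
last paragraph of the proof of Theorem~\ref{t:alg} now shows that every
computed number is a rational function of $\vartheta$ of polynomial
degree and encoding length.

Moreover, the output \eqref{e:out} is affine in $\vartheta$. Indeed, if
$j\geq1$ and $a_j=0$, then the tree path from $0$ to $j$ has even
length, and only its first edge comes from column $0$. So $c_j$ is a
constant multiple of one entry $b_i$. Call this affine output
\emph{valid} at $\vartheta\in[-\beta,\beta]$ if it is nonnegative there
and $q_i=0$ whenever $a_i<1$. These are linear conditions on
$\vartheta$, and they imply optimality.

We can run the algorithm at a real root $\vartheta_0$ of a polynomial
by computing with rational functions and taking signs at $\vartheta_0$.
First run it at $-\beta$ and at $\beta$. We are done unless the outputs
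have $S>0$ and $S<0$, respectively. In that case, maintain an interval
$\left]\vartheta_-,\vartheta_+\right[$ together with affine outputs
$x^-$ and $x^+$, valid at the respective endpoints, such that
\[
S(x^-(\vartheta_-))>0\geq S(x^+(\vartheta_+)).
\]
A run at an interior point allows us to replace one endpoint by that
point.

Now run the algorithm with $\vartheta$ as an indeterminate. At each
comparison, treat in this way the roots of the relevant numerator and
denominator that lie in the current interval. Afterwards the outcome of
the comparison is constant on the interval. After polynomially many
runs we obtain an affine output $x^0$ that is valid on the final open
interval. By continuity, it is valid on its closure.

There are now two outputs among $x^-,x^0,x^+$, possibly equal, that are
valid at a common $\vartheta$, with $S\geq0$ for one and $S\leq0$ for
the other. To see this, take $\vartheta_-$ if
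$S(x^0(\vartheta_-))\leq0$. Take $\vartheta_+$ if
$S(x^0(\vartheta_+))\geq0$. Otherwise take a zero of $S\circ x^0$. For
each ordered pair of outputs, the required conditions are linear in
$\vartheta$. We can therefore find such a pair and such a $\vartheta$
by rational operations. A convex combination of the two minimizers has
$S=0$, as required.
\end{proof}

\begin{corollary}[road design]\label{c:road}
For arbitrary stations, one can decide in strongly polynomial time
whether $C$ is nonempty. If it is, one can compute in strongly
polynomial time the Euclidean projection of any point onto $C$, and a
solution of \eqref{e:road} for the $\ell^1$ norm or the hexagonal norm.
\end{corollary}

\begin{proof}
For feasibility and projection, apply Theorem~\ref{t:main} with $m=1$.

For the $\ell^1$ norm, $A$ is a sum of costs of single heights. For the
hexagonal norm, use
\[
\max\{|a|,|b|,|a+b|\}=\tfrac12|a|+\big|\tfrac12(a+b)\big|+\tfrac12|b|.
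\]
Insert the midpoints of consecutive stations as new stations, and
require the change of slope at each of them to vanish. Then $A$ is
again a sum of costs of single heights.

It remains to bound the heights, so that Proposition~\ref{p:bal}
applies. If some height is prescribed, the slope bounds do this.
Otherwise, a road lying strictly on one side of the ground can be
shifted vertically until it touches the ground, without increasing $A$
or $|S|$. So some optimal road meets the ground, and the slope bounds
again give an explicit box containing it.
\end{proof}

\subsection{Conclusion}

For every fixed $m$, the number of operations needed to solve
\eqref{e:P} exactly is polynomially bounded, whatever the stations,
weights and data. Three limitations remain.
\begin{itemize}
\item The stadium norm is not piecewise linear-quadratic.
Corollary~\ref{c:road} therefore covers the two polyhedral models of
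\cite{BKP}, but not the model with exact area.
\item For $m\geq2$, we allow no costs on the differences of orders
$1,\ldots,m-1$. The determinants that then arise need not be free of
cancellation.
\item The bound $N^{O(m)}$ is large, and we make no claim about
practical speed. We do not know whether a strongly polynomial algorithm
exists when $m$ is part of the input.
\end{itemize}

\end{document}
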